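# When Stable Pretrained Representations Require Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained representations are refreshed on data that is mostly unchanged, and their users expect the features to be mostly unchanged too. We prove that meeting this expectation can force a learner to memorize training examples. We give an explicit classification task that a polynomial-size ReLU network with two hidden layers solves. Take any rotation-equivariant learner, such as SGD from a Gaussian initialization. Run it with a fresh seed on polynomially many examples, an arbitrarily small constant fraction of which are new. Suppose it returns an accurate network, of any width and with any Lipschitz activations, whose depth and product of spectral norms are polynomial. Then, with probability close to one, either the network exposes a bounded set of training examples to a membership test, or a component of its hidden layers that its accuracy depends on is almost orthogonal to any given polynomial-size set of features computed from the old data. Differentially private training falls in the second case, while memorizing one example is enough for stability. One step of the proof holds for every task and learner: features that survive a refresh must be partly determined by boundedly many examples.

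## 1 Introduction

A representation that serves other models should be ***stable***, ***predictive*** and ***computable*** (Yu, 2020). Anonymous (n.d.) report that the first property fails in production, where a daily refresh on almost the same data changes downstream behavior. For one hidden layer, they show that inner products between representations become deterministic as the width grows. They then propose a random Fourier featurization built on those inner products. Their work leaves a general question: ***can a deep representation always be made stable under a refresh without giving up predictability or computability?***

There are reasons to expect so. The runs share nearly all their data, width averages out the seed, and private training limits the influence of each example. We show that the answer is no for equivariant training with independent seeds. On our task, limiting the influence of each example rules stability out. Our contributions are the following.

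- For every task and learner, we bound how much of a representation can be linearly predicted from the old data when a fraction $\epsilon$ of the data is new. Unless some $J$ examples already carry a non-negligible part of it, the predictable share is at most about $(1-\epsilon)^{J+1}$ (Proposition 1).
- We construct a task on which every accurate network with polynomial depth and norm must use features that symmetry spreads over superpolynomially many directions (Proposition 2).
- We deduce that an accurate equivariant learner with these polynomial bounds must memorize or be unstable on this task (Theorem 1). For private learners with fixed depth and polynomial Frobenius norms, the inner products also fluctuate, by an amount that does not shrink with the width (Corollary 3).
- We show that memorizing one example restores stability on this task (Proposition 3).

## 2 Related Work

Huh et al. (2024) conjecture that independently trained networks approach a common representation. Such convergence is known for wide shallow networks (Mei et al., 2018) and deep linear networks (Ziyin & Chuang, 2025). When inner products agree, runs can be aligned afterwards (Maystre et al., 2025; Zielnicki & Hsiao, 2025). Conversely, networks computing the same function can have different representations (Theiss et al., 2026). That shows unstable solutions exist, whereas our lower bound concerns all accurate solutions within polynomial bounds.

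Ng (2004) and Abbe & Boix-Adserà (2022) derive learning lower bounds from equivariance. Closest to our use of it, Bökman & Kahl (2023) observe that agreement between seeds would force hidden layers to be equivariant, and Chen et al. (2025) study the cost of that constraint in shallow networks. Our task is a continuous version of the construction of Cai, Fürer & Immerman (1992), which also underlies lower bounds for symmetric circuits (Dawar & Wilsenach, 2020). Those bounds constrain the circuit. We impose no symmetry on the network or on the finite training set.

Memorization can be necessary for accuracy (Feldman, 2020; Brown et al., 2021). On our task it is needed only for stability. Privacy implies replicability when the seed is shared (Bun et al., 2023), so the independence of seeds matters.

Proposition 1 is in the spirit of Benjamini, Kalai & Schramm (1999), and adapts the spectral method for intersecting families (Friedgut, 2008) to operators. Proposition 2 uses the polynomial decompositions of Kane (2017) and Diakonikolas et al. (2024), and an induction from the Yomdin–Gromov parametrization (Gromov, 1987; Pila & Wilkie, 2006). Recent bounds on tests built from low-degree polynomials (Diakonikolas et al., 2025; Hsieh et al., 2026) concern other models. We need an advantage below every inverse polynomial, since later layers can amplify anything larger.

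## 3 Preliminaries

**Notations.** Let $P$ be the law of an example $(X,Y)$. We write $\|\cdot\|$ for the $L^2$ norm and $\mathrm{sd}(f)=\|f-\mathbb Ef\|$. Projections act on vector-valued functions coordinatewise, and squared norms and distances are summed over coordinates. All maps are assumed measurable.

**Networks.** A network with $L$ hidden layers is given by
$$z_1=\mathbf W_1x+\mathbf b_1,\qquad h_\ell=\sigma(z_\ell),\qquad z_{\ell+1}=\mathbf W_{\ell+1}h_\ell+\mathbf b_{\ell+1},\qquad g=z_{L+1}\in\mathbb R .$$
Each neuron may have its own 1-Lipschitz activation, and the widths are arbitrary. Put $\Lambda_\ell=\prod_{j>\ell}\|\mathbf W_j\|_{\rm op}$. Given a size parameter $n$, the network is *$C$-bounded* if $L\le n^C$ and $\Lambda_0\le n^C$.

**Refresh.** The learner receives an i.i.d. sample $S$ of size $M$ and a random seed. Each example is independently *new* with probability $\epsilon$, and the learner does not see these marks. Let $A\subseteq[M]$ index the old examples.

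An *old-data dictionary* is a subspace $\mathcal W\subset L^2(P)$ computed from $(A,S_A)$ and from randomness independent of $A$, $S$ and the seed. For example, it may be spanned by all neurons of earlier runs, together with any featurization of them. The *instability* of $g$ is
$$\mathrm{Inst}(g,\mathcal W)=\Big(\sum_{\ell=2}^{L}\Lambda_\ell^2\,\mathrm{dist}(z_\ell,\mathcal W)^2\Big)^{1/2}.$$
This is the error of the best linear reconstruction of the hidden layers. The factors $\Lambda_\ell$ prevent a network from hiding the error by shrinking one layer and enlarging the next.

**Memorization.** A *membership test of order $J$* is a family of functions $\phi_T(g,S_T)\in\{0,1\}$ indexed by the sets $T\subseteq[M]$ with $|T|\le J$. It may inspect the weights of $g$. It *fires* if some $\phi_T$ equals 1. Its *false-alarm probability* is the probability of firing when it is shown $g$ and an independent copy of $S$.

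**Equivariance.** Let $\mathcal G$ be a group of orthogonal maps of the input that preserve $P$. A learner is *equivariant* if applying $U\in\mathcal G$ to all training inputs has the same effect, in law, as replacing $\mathbf W_1$ by $\mathbf W_1U^{-1}$. SGD with an i.i.d. centered Gaussian first layer is equivariant for any learning rate and number of epochs. It remains so with momentum, weight decay, norm clipping and isotropic gradient noise.

## 4 Main Analysis

### 4.1 Which Features Survive a Refresh

The task and the learner are arbitrary in this subsection. Let $F=(f_1,f_2,\dots)$ be features in $L^2(P)$ that depend on $S$ and the seed, with $\|F\|^2=\sum_i\|f_i\|^2\le1$. What the examples in $T$ reveal about them is recorded by
$$\rho_T=\mathbb E\Big[\sum_i f_i\otimes f_i\,\Big|\,S_T\Big].$$
If $\|\rho_T\|_{\rm op}$ is tiny, no function chosen from $S_T$ correlates noticeably with the features.

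**Proposition 1.** *For all $\epsilon,\delta\in(0,1)$ and $J\ge0$ there is a constant $c$ with the following property. Suppose that $\|\rho_T\|_{\rm op}\le(2rM)^{-c}$ almost surely whenever $|T|\le J$. Then the projection $Q$ onto any old-data dictionary of dimension at most $r$ satisfies*
$$\mathbb E\|QF\|^2\le(1-\epsilon)^{J+1}+\delta .$$

**Corollary 1.** *For all $\epsilon,\delta\in(0,1)$ there is a constant $c$ with the following property. If $F$ is the output of an $(\varepsilon_0,0)$-differentially private learner, then for each $r$ there is a nonrandom subspace $\mathcal W_0$ of dimension at most $(2rMe^{\varepsilon_0})^c$ such that*
$$\mathbb E\,\mathrm{dist}(F,\mathcal W_0)^2\le\mathbb E\,\mathrm{dist}(F,\mathcal W)^2+\delta$$
*for every old-data dictionary $\mathcal W$ of dimension at most $r$.*

The proofs are in Appendix B.

**Takeaway.** For a private learner, knowing 99% of the data helps only polynomially. A larger dictionary that depends on the distribution alone predicts the features almost as well.

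### 4.2 Which Features a Prediction Needs

**The task.** Take the $n\times n$ grid with periodic boundary, $n\ge3$. It has $N=n^2$ vertices, and we orient its edges rightward and upward. Give each edge $e$ an independent uniform unit vector $u_e\in\mathbb C^n$. If $e_1,e_2$ leave the vertex $v$ and $e_3,e_4$ enter it, put
$$\Phi_v(u)=u_{e_1}\otimes u_{e_2}\otimes\bar u_{e_3}\otimes\bar u_{e_4},\qquad \Phi=(\Phi_v)_v .$$
Draw an independent uniform sign $Y$, and set
$$X=\Phi(u)\ \text{ if }Y=1,\qquad X=e^{i\pi/N}\Phi(u)\ \text{ if }Y=-1 .$$
The input has $2n^6$ real coordinates and Euclidean norm $n$. Contracting the tensors along all edges returns $Y$, so the label is a function $y(X)$. The group $\mathcal G$ has one factor $U(n)$ for each edge. It acts orthogonally on the input, preserves $P$, and is transitive on each class. From now on $P$ denotes this task.

For $k\ge1$, let $V_k\subset L^2(P)$ be the real polynomials of degree at most $k$ in the input coordinates. Let $\Pi$ project onto $\mathcal L_k=V_k+yV_k$. This space contains the inputs and the label itself. We call $(1-\Pi)z_\ell$ the *high-order part* of layer $\ell$.

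**Lemma 1.** *Fix an integer $a\ge1$, put $k=a^3+a$, and let $n$ be large. Every nonzero $\mathcal G$-invariant subspace of $\mathcal L_k^\perp$ has dimension at least $n^a$.*

A network that stays inside $\mathcal L_k$ must move from $V_k$ to $yV_k$ through its activations. The next lemma, our main technical result, shows that this almost never happens.

**Lemma 2.** *Fix $k$ and $D$, and let $n$ be large. For all $p,q\in V_k$ and every 1-Lipschitz $\sigma$,*
$$\big|\mathbb E[Y\,q(X)\,\sigma(p(X))]\big|\le n^{-D}\,\|q\|\,\mathrm{sd}(p).$$

Let $\bar g$ be obtained from $g$ by applying $\Pi$ to each $z_\ell$ during the forward pass.

**Proposition 2.** *Fix $k,C,D$, and let $n$ be large. Every $C$-bounded network satisfies*
$$\mathrm{Inst}(g,\mathcal L_k)\ge|\mathbb E[Yg(X)]|-n^{-D}\qquad\text{and}\qquad|\mathbb E[Y\bar g(X)]|\le n^{-D}.$$

Lemma 1 and Proposition 2 are proved in Appendix C, and Lemma 2 in Appendix D.

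**Takeaway.** The input and the label both lie in a space of polynomial dimension, but no $C$-bounded network can travel between them inside that space. Deleting the high-order parts destroys the correlation with the label.

### 4.3 The Conflict Between Stability and Privacy

**Theorem 1.** *Fix $C,D\ge1$ and $\epsilon,\delta\in(0,1)$, and put $J=\lceil\epsilon^{-1}\log(2/\delta^2)\rceil$. There is a $k$ such that the following holds for all large $n$. Let $g$ be the output of an equivariant learner on $M\le n^C$ examples from $P$. Then there is a membership test of order $J$, with false-alarm probability at most $n^{-D}$, such that for every old-data dictionary $\mathcal W$ of dimension at most $n^C$, with probability at least $1-\delta$, one of the following occurs:*

1. *$g$ is not $C$-bounded;*
2. *the test fires on the training set;*
3. *$\mathcal W$ captures at most a fraction $\delta$ of the squared norm of the high-order parts $(\Lambda_\ell(1-\Pi)z_\ell)_{2\le\ell\le L}$, and*
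$$\mathrm{Inst}(g,\mathcal W)\ge(1-\delta)\,|\mathbb E[Yg(X)]|-n^{-D}.$$

The order $J$ does not depend on $D$. The second alternative therefore conflicts with even weak privacy.

**Corollary 2.** *If the learner in Theorem 1 is also $(C\log n,\,n^{-\omega(1)})$-differentially private, then the first or third alternative occurs with probability at least $1-\delta-o(1)$, for a suitable $k$.*

We now return to the inner products $K_\ell(x,x')=\langle h_\ell(x),h_\ell(x')\rangle$.

**Corollary 3.** *Suppose the learner in Corollary 2 has fixed depth $L\ge2$ and keeps $\|\mathbf W_\ell\|_F\le B$ for all $\ell$, where $1\le B\le n^C$. Let $K'_1,\dots,K'_{L-1}$ be positive semidefinite kernels of trace at most $n^C$, computed from the old data and independent randomness. With probability $1-o(1)$, either $\mathbb E[Yg(X)]<1/2$ or*
$$\max_{\ell<L}\|K_\ell-K'_\ell\|_{L^2(P\otimes P)}\ge\frac1{10LB^{2L}} .$$

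The width does not appear in this bound. One hidden ReLU layer behaves differently. There we can train $T$ networks on disjoint samples, place them side by side, and scale both layers by $T^{-1/2}$. This averages their outputs, squared norms and kernels, so the kernel obeys a law of large numbers. With two hidden layers, the same construction multiplies the squared norm of the middle layer by $T$.

The proofs are in Appendix E.

**Takeaway.** On this task, neither extra width nor a polynomial-size featurization of earlier runs makes an accurate, private, equivariant learner stable. The averaging that works for one hidden layer fails at two.

## 5 Anchoring Pretrained Representation

The task is easy once a reference point is chosen.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Each labeled point $(x^0,y^0)$ in the support of $P$ determines a $C_0$-bounded ReLU network with two hidden layers, width at most $n^{C_0}$, and $\mathbb E(g(X)-Y)^2=O(n^{-2})$. Replacing $x^0$ by $Ux^0$, for $U\in\mathcal G$, replaces $\mathbf W_1$ by $\mathbf W_1U^{-1}$.*

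The proof is in Appendix E. We call $(x^0,y^0)$ the *anchor*. Three ways of choosing it give three accurate learners.

- **The first training example.** This learner is equivariant and memorizes one example. With probability $1-\epsilon$ that example is old, and an old-data dictionary of polynomial dimension then gives instability zero. So the second alternative of Theorem 1 is needed.
- **A draw from $P$ generated by the seed.** This learner is equivariant and perfectly private. It is unstable by Corollary 2, so the third alternative is needed.
- **A fixed point shared by all runs.** This learner is private and stable, but it is not equivariant. So the symmetry assumption is needed.

**Takeaway.** To be stable, the runs have to break the symmetry in the same way. If the pipeline gives them no common reference, they must take one from individual training examples.

## 6 Discussion

On our task, a deep network cannot do its work with the features that the distribution alone singles out. This is why insensitivity to individual examples and stability of the representation come into conflict.

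**Scope and limitation.** Section 4.1 is general, but the other results concern one constructed task. We do not show that SGD learns this task quickly; the theorem constrains whichever runs succeed. It does not cover shared seeds, warm starts, coordinatewise optimizers such as Adam, or exactly identical data ($\epsilon=0$). The high-order part may be a small share of a layer's total variance, and we do not claim that a fixed downstream task must fluctuate. The membership test need not be efficient. Our argument gives no explicit threshold for $n$.

**A future direction.** A version of Lemma 2 with $k$ growing like a power of $n$ would be the natural route to exponential lower bounds. It would also be useful to know which common tasks admit a polynomial dictionary that supports the whole computation.

## References

E. Abbe and E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*, 2022.

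Anonymous. Some practical concerns and solutions for using pretrained representation in industrial systems. Manuscript under double-blind review, n.d.

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.

G. Bökman and F. Kahl. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.

G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. arXiv:2512.09673, 2025.

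R. Cluckers and D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.*, 2011.

G. Comte, J.-M. Lion, and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 2000.

A. Dawar and G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.

I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, and N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529, 2024.

I. Diakonikolas, D. Kane, S. Liu, and T. Pittas. PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398, 2025.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.

V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

G. Folland. Spherical harmonic expansion of the Poisson–Szegő kernel for the ball. *Proc. AMS*, 1975.

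E. Friedgut. On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 2008.

W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 2008.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 1987.

J.-T. Hsieh, D. Kane, P. Kothari, J. Li, S. Mohanty, and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

M. Huh, B. Cheung, T. Wang, and P. Isola. The Platonic representation hypothesis. *ICML*, 2024.

D. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.*, 2017. Numbering follows arXiv:1204.0543.

L. Maystre et al. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

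A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.*, 2006.

M. Theiss, L. Braun, A. Saxe, and E. Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.

B. Yu. Veridical data science. *WSDM*, 2020.

K. Zielnicki and K.-J. Hsiao. Orthogonal low rank embedding stabilization. arXiv:2508.07574, 2025.

L. Ziyin and I. Chuang. Proof of a perfect Platonic representation hypothesis. Preprint, 2025.

## A Technical Background

**Gaussian polynomials.** Let $R$ have degree at most $d$ in a standard Gaussian vector $\gamma$ of any dimension. Write $R^{[j]}$ for its component in the $j$-th Wiener chaos. We have $\mathbb E|\nabla R|^2\le d\|R\|^2$. Hypercontractivity gives $\|R\|_{L^s}\le(s-1)^{d/2}\|R\|$ for $s\ge2$, also for vector-valued $R$. Hence $RR'$, $\nabla R\cdot\nabla R'$ and $\gamma\cdot\nabla R-\Delta R$ have bounded norm whenever $R,R'$ have bounded degree and norm.

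**Lemma A.1** (Kane, 2017, Proposition 11). *Let $R$ have degree $d$ and $\|R\|\le1$. Let $\vartheta,c,\nu>0$, and suppose $\Pr(|\nabla R|<\vartheta)>\vartheta^\nu$. Then there are $O(1)$ pairs of polynomials $a_i,b_i$ of degree less than $d$, with $\deg a_i+\deg b_i=d$ and $\|a_i\|\|b_i\|=O(\vartheta^{-c})$, such that*
$$\Big\|\big(R-\textstyle\sum_ia_ib_i\big)^{[d]}\Big\|=O(\vartheta^{1-c}).$$
*The constants depend only on $c,\nu,d$.*

**Definability.** If $f(\theta,z)$ is globally subanalytic and integrable in $z$, then $\theta\mapsto\int f(\theta,z)\,dz$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (Comte et al., 2000; Cluckers & Miller, 2011). We use the following standard properties (van den Dries & Miller, 1996). Derivatives of definable functions are definable, and maximizers can be chosen definably. In a definable family, subsets of $\mathbb R$ have boundedly many components, and univariate functions are $C^1$ and monotone between boundedly many points.

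**Spherical harmonics.** The space $L^2$ of the unit sphere of $\mathbb C^n$ is the sum of pairwise inequivalent irreducible $U(n)$-modules $\mathcal H_{\alpha,\beta}$. These consist of the harmonic polynomials of degree $\alpha$ in $u$ and $\beta$ in $\bar u$, and (Folland, 1975)
$$\dim\mathcal H_{\alpha,\beta}=\frac{n+\alpha+\beta-1}{n-1}\binom{n+\alpha-2}{\alpha}\binom{n+\beta-2}{\beta}.$$

## B Proofs of the Results in Section 4.1

**Proof of Proposition 1.** Let $P_A^\lambda$ be the spectral projection of $\rho_A$ onto the eigenvalues at least $\lambda$. Then $P^\lambda_A\preceq\rho_A/\lambda$. Put
$$\psi_\lambda(A)=\mathbb E\|P_A^\lambda F\|^2=\mathbb E\,\mathrm{tr}(P^\lambda_A\rho_A).$$
For $\tau\in(0,1)$, let $\psi_\lambda(\tau)$ be its average over a $\tau$-random set, which contains each index independently with probability $\tau$. Conditioning on what determines $Q$ gives
$$\mathbb E\|QF\|^2=\mathbb E\,\mathrm{tr}(Q\rho_A)\le\psi_\lambda(1-\epsilon)+r\lambda.\tag{B.1}$$

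*Step 1: intersections.* We claim that, for fixed $A,B$ and all $\lambda,\lambda'>0$,
$$\big|\mathbb E\langle P_A^\lambda F,P_B^\lambda F\rangle\big|\le\psi_{\lambda'}(A\cap B)+\sqrt{\lambda'}/\lambda.\tag{B.2}$$
Write $T=A\cap B$ and $R=P_T^{\lambda'}$, and drop the superscript $\lambda$. The inner product equals
$$\langle RP_AF,RP_BF\rangle+\langle F,P_A(1-R)P_BF\rangle .$$
Since $R$ depends only on $S_A$ and $P_A\rho_AP_A\preceq\rho_A$,
$$\mathbb E\|RP_AF\|^2\le\mathbb E\,\mathrm{tr}(R\rho_A)=\psi_{\lambda'}(T).$$
The same holds for $B$, so Cauchy–Schwarz bounds the first term.

Given $S_T$, the projections $P_A$ and $P_B$ are independent, and their conditional means are at most $\rho_T/\lambda$. Therefore
$$\mathbb E\|P_A(1-R)P_B\|_{\rm HS}^2\le\lambda^{-2}\,\mathbb E\,\mathrm{tr}\big((1-R)\rho_T^2\big)\le\lambda'/\lambda^2 .$$
This bounds the second term and proves (B.2).

*Step 2: squaring the retention rate.* Regard $v(A)=P_AF$ as a vector in the Hilbert space with inner product $\mathbb E\langle\cdot,\cdot\rangle$. For a $\tau$-random $A$, pairing with $F$ shows $\|\mathbb E_Av(A)\|\ge\psi_\lambda(\tau)$. Average (B.2) over independent $\tau$-random $A,B$, with $\lambda'=\lambda^4$. This gives
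$$\psi_\lambda(\tau)^2\le\psi_{\lambda^4}(\tau^2)+\lambda .$$
For $\lambda<1$, iterating $i$ times yields
$$\psi_\lambda(\tau)\le\psi_{\lambda^{4^i}}\big(\tau^{2^i}\big)^{2^{-i}}+i\sqrt\lambda.\tag{B.3}$$

*Step 3: a retention rate $s<1/2$.* Put $\mu=(2rM)^{-c}$ and $\psi=\psi_\lambda(s)$. Let $w_j\ge0$ be the level-$j$ weight of $v$ in its $s$-biased Fourier expansion, and put $\kappa(\zeta)=\sum_jw_j\zeta^j$. Then $|\kappa|\le\psi$ on the unit disc, and $\kappa(0)\ge\psi^2$.

Couple two $s$-random sets $A,B$ so that each index independently lies in both with probability $\theta\in[0,s]$. Then
$$\mathbb E_{A,B}\langle v(A),v(B)\rangle=\kappa(\zeta),\qquad\theta=s^2+s(1-s)\zeta .$$
The value $\theta=0$ corresponds to $\zeta_0=-s/(1-s)$, which lies inside the disc.

The law of $(A,B)$ is $(\nu_0+\theta\nu_1)^{\otimes M}$. Here $\nu_0$ is a probability measure that never puts an index in both sets, and $\nu_1$ has total absolute mass 4. So the coefficient of $\theta^j$ involves only pairs with $|A\cap B|\le j$, with total absolute weight at most $(4M)^j$. For $j\le J$, the hypothesis and (B.2) with $\lambda'=2\mu$ bound each such inner product by $\sqrt{2\mu}/\lambda$.

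On the unit disc $|\theta|\le1$. The degree-$J$ Taylor polynomial $\kappa_J$ of $\kappa$ at $\zeta_0$ is therefore bounded there by
$$\xi=(J+1)(4M)^J\sqrt{2\mu}/\lambda .$$
The function $\kappa-\kappa_J$ vanishes to order $J+1$ at $\zeta_0$. The Schwarz lemma gives $|\kappa(0)-\kappa_J(0)|\le|\zeta_0|^{J+1}(\psi+\xi)$. Thus $\psi^2\le|\zeta_0|^{J+1}\psi+2\xi$, and
$$\psi_\lambda(s)\le\Big(\frac s{1-s}\Big)^{J+1}+\sqrt{2\xi}.\tag{B.4}$$

*Step 4: parameters.* Let $\tau=1-\epsilon$. Choose $i$ so that $s=\tau^{2^i}<1/2$ and
$$\big(s/(1-s)\big)^{(J+1)2^{-i}}\le\tau^{J+1}+\delta/3 .$$
Take $\lambda=(2rM)^{-c_1}$, with $c_1$ large enough that $r\lambda+i\sqrt\lambda\le\delta/3$. Apply (B.4) at the threshold $\lambda^{4^i}$, with $c$ large enough that $(2\xi)^{2^{-i-1}}\le\delta/3$. These constants depend only on $\epsilon,\delta,J$. Now (B.1) and (B.3) finish the proof. □

We will use the following observation twice. Let $\Pi_0$ project onto a subspace $\mathcal W_0$, let $F^\perp=(1-\Pi_0)F$, and let $Q$ project onto $(1-\Pi_0)\mathcal W$. Then
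$$\mathrm{dist}(F,\mathcal W)^2\ge\mathrm{dist}(F,\mathcal W+\mathcal W_0)^2=\|F^\perp\|^2-\|QF^\perp\|^2.\tag{B.5}$$

**Proof of Corollary 1.** Choose $J$ with $(1-\epsilon)^{J+1}\le\delta/2$. Let $\mu$ be the threshold in Proposition 1 for the error $\delta/2$. Let $\mathcal W_0$ be spanned by the eigenvectors of $\rho_\emptyset$ with eigenvalue at least $\mu e^{-J\varepsilon_0}$. Its dimension is at most $e^{J\varepsilon_0}/\mu$.

Group privacy gives $\rho_T\preceq e^{J\varepsilon_0}\rho_\emptyset$ for $|T|\le J$. Hence $F^\perp$ satisfies the hypothesis of Proposition 1, and $\mathbb E\|QF^\perp\|^2\le\delta$. Apply (B.5). □

## C Proofs of Lemma 1 and Proposition 2

**Periodicity.** Multiplying each $u_e$ by $e^{i\varphi_e}$ preserves the law of $u$ and multiplies $\Phi_v$ by $e^{i\,\mathrm{div}\varphi(v)}$. The grid is connected, so some flow $\varphi$ has divergence $2\pi/N$ at all vertices but one, where it has divergence $2\pi/N-2\pi$. Hence
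$$\text{the law of }e^{it}\Phi(u)\text{ is }(2\pi/N)\text{-periodic in }t.\tag{C.1}$$
If $f$ is a polynomial of degree less than $N$, then $\mathbb Ef(e^{it}\Phi(u))$ is a trigonometric polynomial of degree less than $N$ with this period. It is therefore constant. In particular $V_k\perp yV_k$ when $2k<N$.

**Proof of Lemma 1.** After complexification, $L^2(P)$ embeds equivariantly into two copies of $L^2(u)$, one for each class. The irreducible components of $L^2(u)$ are the inequivalent modules $\bigotimes_e\mathcal H_{\alpha_e,\beta_e}$.

Suppose $\sum_e(\alpha_e+\beta_e)>a$. The number $\binom{n+\alpha-2}{\alpha}$ counts monomials of degree $\alpha$ in $n-1$ variables, so it is nondecreasing and submultiplicative in $\alpha$. The module thus has dimension at least $\binom{n+a-1}{a+1}\ge n^a$ for large $n$.

It remains to show that the other isotypic components of $L^2(P)$ lie in $\mathcal L_k$. Let $\sum_e(\alpha_e+\beta_e)\le a$, and suppose the module contains a nonzero function of $\Phi(u)$. That function is unchanged by the phases $e^{i\varphi_e}$ whenever $\mathrm{div}\varphi=0$. So $\alpha-\beta$ is orthogonal to all circulations, and
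$$\alpha_e-\beta_e=c_{\mathrm{tail}(e)}-c_{\mathrm{head}(e)}$$
for some integers $c_v$.

At most $a$ rows and $a$ columns of $c$ are nonconstant. For $n>a$, the constant rows and columns all share one value, which we normalize to zero. Then $c$ is supported on at most $a^2$ vertices and $|c_v|\le a$. Hence $\sum_v|c_v|\le a^3$.

Take the tensor product of $c_v$ copies of $\Phi_v$ when $c_v>0$ and $|c_v|$ copies of $\bar\Phi_v$ when $c_v<0$. For each edge, add $\min(\alpha_e,\beta_e)$ copies of $\Phi_{\mathrm{tail}(e)}\otimes\bar\Phi_{\mathrm{tail}(e)}$. There are at most $a^3+a=k$ factors. The product contains $\alpha_e+s_e$ copies of $u_e$ and $\beta_e+s_e$ copies of $\bar u_e$, for some $s_e\ge0$. Contracting the surplus pairs and using $|u_e|=1$ expresses every monomial of these bidegrees as a polynomial of degree at most $k$ in $\Phi,\bar\Phi$.

A function in this isotypic component is therefore given by such polynomials $p_+$ and $p_-$ on the two classes. It equals $\frac{1+y}2p_++\frac{1-y}2p_-$, which lies in the complexification of $\mathcal L_k$. □

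**Proof of Proposition 2.** Write $z_\ell=p_\ell+s_\ell+r_\ell$, with orthogonal components in $V_k$, $yV_k$ and $\mathcal L_k^\perp$. Then $s_1=r_1=0$. A 1-Lipschitz map does not increase the standard deviation, so
$$\mathrm{sd}(p_\ell)\le\mathrm{sd}(z_\ell)\le n\prod_{j\le\ell}\|\mathbf W_j\|_{\rm op}.$$
Let $\Pi_1$ project onto $yV_k$; it annihilates constants. Apply Lemma 2 to each neuron with the exponent $D'=D+2C+1$. We obtain
$$\|\Pi_1h_\ell\|\le\|\Pi_1\sigma(p_\ell)\|+\|z_\ell-p_\ell\|\le n^{-D'}\mathrm{sd}(p_\ell)+\big(\|s_\ell\|^2+\|r_\ell\|^2\big)^{1/2}.$$
Since $s_{\ell+1}=\mathbf W_{\ell+1}\Pi_1h_\ell$, the numbers $t_\ell=\Lambda_\ell\|s_\ell\|$ satisfy
$$t_{\ell+1}\le n^{1-D'}\Lambda_0+\big(t_\ell^2+\Lambda_\ell^2\|r_\ell\|^2\big)^{1/2}.$$
By induction,
$$|\mathbb E[Yg]|\le t_{L+1}\le Ln^{1-D'}\Lambda_0+\mathrm{Inst}(g,\mathcal L_k),$$
which is the first claim. The projection $\Pi$ does not increase standard deviations either, and $\Pi_1\Pi=\Pi_1$. The same recursion thus holds for $\bar g$ with every $r_\ell=0$. □

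## D Proof of Lemma 2

By (C.1), the expectation of any statistic of $e^{it}\Phi(u)$ has a very short period in $t$. We show that our statistic is also nearly smooth on a long interval, which forces it to be nearly constant.

In Lemma D.1 and in the final argument, all objects are sequences indexed by $n$. Statements are understood to hold for a set of $n$ in a fixed nonprincipal ultrafilter. A quantity is *bounded* if it is $O(1)$, *moderate* if it is $n^{O(1)}$, and *negligible* if it is at most $n^{-D}$ for every fixed $D$.

### D.1 Reduction to boundedly many smooth variables

The next lemma is a version of the non-singular decompositions of Kane (2017) and Diakonikolas et al. (2024). We derive the form we need from Lemma A.1.

**Lemma D.1.** *Fix $d$ and $D$. Let $R_1,\dots,R_s$ be boundedly many Gaussian polynomials of degree at most $d$ and moderate norm. There are boundedly many polynomials $\xi=(\xi_1,\dots,\xi_m)$ of degree at most $d$ and norm at most 1, and polynomials $H_i$ on $\mathbb R^m$ of bounded degree with moderate coefficients, such that*
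$$\|R_i-H_i(\xi)\|\le n^{-D}\qquad\text{and}\qquad\sup_{|\zeta|\ge\sqrt n}|\mathbb Ee^{i\zeta\cdot\xi}|\ \text{ is negligible}.$$

*Proof.* Put $\beta=1/(100(d+1))$. Call an element of the $j$-th chaos *reducible* if it equals $(\sum_ia_ib_i)^{[j]}$ for a bounded sum in which the factors have moderate norm, have degree less than $j$, and satisfy $\deg a_i+\deg b_i\le j$. Reducible elements are closed under bounded sums with moderate coefficients.

Call a tuple in the $j$-th chaos *regular* if its members have norm at most 1 and no linear combination whose largest coefficient has modulus 1 is within $n^{-\beta}$ of a reducible element.

*Step 1: one chaos.* We claim that, for each $D'$, any $s$-tuple $R$ in the $j$-th chaos with norms at most 1 can be written as
$$R=\mathbf A\xi+\text{reducible}+O(n^{-D'}),$$
with $\xi$ regular, possibly empty, and $\mathbf A$ bounded.

We induct on $s$, starting from $\xi=R$ and $\mathbf A=\mathbf I$. If $\xi$ is not regular, then after reordering
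$$\xi_1=n^{-\beta}\xi_1'-\sum_{i>1}w_i\xi_i+\text{reducible},\qquad|w_i|\le1,\quad\|\xi_1'\|\le1 .$$
Replace $\xi_1$ by $\xi_1'$. This multiplies $\mathbf A$ by a bounded matrix whose determinant has modulus $n^{-\beta}$.

If the process lasts $\lceil sD'/\beta\rceil$ steps, then $|\det\mathbf A|\le n^{-sD'}$. So $\mathbf A$ is within $n^{-D'}$ of a matrix of rank at most $s-1$. Up to the allowed terms, $R$ is then a bounded combination of $s-1$ polynomials of norm at most 1. The induction hypothesis applies to these.

*Step 2: all degrees.* Apply Step 1 to the rescaled components $R_i^{[d]}$. Up to any prescribed inverse-polynomial error, each $R_i$ is then a moderate combination of a regular tuple, plus boundedly many products of lower-degree polynomials, plus a lower-degree remainder. All of these have moderate norm.

Repeat in degree $d-1$ on the factors and remainders, and continue downward. By hypercontractivity, a sufficiently high precision at each stage controls the errors in the products. We obtain $\xi$ and the $H_i$, and the members $\xi^{(j)}$ of $\xi$ in each chaos $j\ge1$ form a regular tuple.

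*Step 3: gradients.* Let $w\in\mathbb R^m$ be any sequence of unit vectors, and put $R=w\cdot\xi$. Let $j$ be the largest degree with $|w^{(j)}|\ge n^{-8j\beta}$, and put $R'=\sum_{l\le j}w^{(l)}\cdot\xi^{(l)}$. Then $\|R-R'\|=O(n^{-(8j+8)\beta})$. So $|\nabla(R-R')|\le n^{-(8j+7)\beta}$ outside an event of negligible probability.

Put $\vartheta=n^{-(8j+4)\beta}$, and suppose $\Pr(|\nabla R'|<\vartheta)$ is not negligible. Apply Lemma A.1 to $R'/\sqrt m$ with a small $c$. It places $w^{(j)}\cdot\xi^{(j)}$ within $O(n^{-(8j+2)\beta})$ of a reducible element. For $j=1$ this is immediate, because the gradient is constant. Dividing by the largest entry of $w^{(j)}$ contradicts regularity.

Hence $|\nabla R|\ge n^{-(8d+5)\beta}$ outside an event of negligible probability. In particular $\Gamma:=|\nabla R|^2\ge n^{-1/6}$ there.

*Step 4: Fourier decay.* For smooth $f$ of polynomial growth that vanishes where $\Gamma$ is small, Gaussian integration by parts gives
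$$\mathbb E[e^{i\lambda R}f]=\frac1{i\lambda}\mathbb E[e^{i\lambda R}\mathcal Df],\qquad\mathcal Df=\frac f\Gamma(\gamma\cdot\nabla R-\Delta R)-\nabla R\cdot\nabla\frac f\Gamma .$$
Take $f=\chi(n^{1/6}\Gamma)$, where $\chi$ is smooth, takes values in $[0,1]$, vanishes below $1/2$, and equals 1 above 1. By Step 3, $\mathbb E|1-f|$ is negligible.

By induction, $\mathcal D^lf$ is a bounded sum of terms $\varphi(\Gamma)B$, where $B$ is a polynomial of bounded degree and norm. Each application of $\mathcal D$ divides $\varphi$ by its argument and differentiates it at most once. Thus $|\varphi|=O(n^{l/3})$.

For $\lambda\ge\sqrt n$ we get $|\mathbb E[e^{i\lambda R}f]|=O(n^{-l/6})$ for every fixed $l$. The sequences $w$ and $\lambda$ were arbitrary, so the supremum is negligible. □

### D.2 Smoothness on a long interval

**Lemma D.2.** *For all $m,d,j\ge1$ there is a constant $C_1$ with the following property. Let $\Xi=B\sqrt{H^2+\eta^2}$, where $\eta>0$ and $B,H$ are real polynomials of degree at most $d$ in $(\cos t,\sin t,z)$. Suppose $|\Xi|\le1$ on $[0,1]\times[-1,1]^m$. Then there is an interval $I\subset[0,1]$ of length at least $1/C_1$ on which*
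$$\Big|\partial_t^j\int\Xi(t,z)\varrho(z)\,dz\Big|\le C_1\|\varrho\|_{C^{j+m+3}}$$
*for every smooth $\varrho$ supported in $[-1,1]^m$.*

*Proof.* All constants below depend only on $m,d,j$. Put $z_0=1$ and $\Omega=[-2m,2m]^{m+1}$. For $\omega\in\Omega$, an integer $l\ge1$, and a multi-index $\nu$ on $(z_0,\dots,z_m)$ with $|\nu|+l=j+1$, define
$$\Theta_{\nu,l}(t,\omega)=\int_{[-1,1]^m}\Xi(t,z)\,z^\nu\Big(\sum_{b=0}^m\omega_bz_b\Big)_+^l\,dz .$$
These functions are definable jointly in $t$, $\omega$, $\eta$ and the coefficients of $B,H$. They are smooth in $t$. For $l\ge2$ their $t$-derivatives are $C^1$ in $(t,\omega)$, and $\partial_{\omega_b}\Theta_{\nu,l}=l\,\Theta_{\nu+e_b,l-1}$.

We claim that for each $i\le j$ there is an interval, of length bounded below, on which $\partial_t^i\Theta_{\nu,l}$ is bounded for all $\omega\in\Omega$ and all $l\ge i+1$. This is clear for $i=0$.

Suppose it holds for $i-1$ on an interval $I$, and fix $(\nu,l)$ with $l\ge i+1$. Choose definably a maximizer $\omega(t)$ of $|\partial_t^i\Theta_{\nu,l}(t,\cdot)|$, and put
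$$f(t)=(\partial_t^{i-1}\Theta_{\nu,l})(t,\omega(t)).$$
On $I$, the functions $f$ and $\omega_b$ are bounded and have boundedly many monotone $C^1$ pieces. Hence $\int_I(|f'|+|\omega'|)$ is bounded. The integrand is therefore bounded on a definable set of measure at least $|I|/2$. That set has boundedly many components, so it contains an interval of length bounded below. On this interval the chain rule gives
$$(\partial_t^i\Theta_{\nu,l})(t,\omega(t))=f'(t)-l\sum_b\omega_b'(t)\,(\partial_t^{i-1}\Theta_{\nu+e_b,l-1})(t,\omega(t)).$$
The right side is bounded by the induction hypothesis. Since $\omega(t)$ is a maximizer, the bound holds for every $\omega$. Shrinking the interval once for each pair $(\nu,l)$ proves the claim.

In particular, $\partial_t^j\Theta_{0,j+1}$ is bounded on some interval. It remains to write $\varrho$ as a mixture of the kernels $(\sum_b\omega_bz_b)_+^{j+1}$. On the cube, $e^{i\zeta\cdot z}=\varphi(\zeta\cdot z/|\zeta|)$, where $\varphi(s)$ is $e^{i|\zeta|s}$ times a fixed cutoff supported in $(-2m,2m)$. Taylor's formula gives
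$$\varphi(s)=\frac1{(j+1)!}\int\varphi^{(j+2)}(w)\,(s-w)_+^{j+1}\,dw .$$
Fourier inversion thus yields a mixture of total mass
$$O\Big(\int(1+|\zeta|)^{j+2}|\hat\varrho(\zeta)|\,d\zeta\Big)=O(\|\varrho\|_{C^{j+m+3}}).\qquad\square$$

### D.3 Completing the proof

*Step 1: reduction to the absolute value.* Since $V_k\perp yV_k$, constants in $\sigma$ contribute nothing. By shifting and rescaling $\sigma$, we may assume $\mathbb Ep=0$ and $\|p\|=\|q\|=1$.

The reproducing kernel of $V_k$ has a constant diagonal on each class, by transitivity. Hence $|p|\le\sqrt{2\dim V_k}=n^{O(1)}$. On this range, linear interpolation approximates $\sigma$ within $n^{-D-1}$ by a constant plus $n^{O(1)}$ terms $w_i|s-a_i|$, with $|w_i|\le1$ and $|a_i|\le n^{O(1)}$.

It therefore suffices to prove, for every $D_0$ and all large $n$, that
$$\big|\mathbb E[Yq\,|p|]\big|\le n^{-D_0}\qquad\text{for all }p,q\in V_k\text{ with }\|p\|,\|q\|\le1.\tag{D.1}$$
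Suppose this fails for infinitely many $n$. Take a nonprincipal ultrafilter containing that set, fix counterexamples $p,q$, and from now on let $D=D_0+1$.

Write $p^t=p(e^{it}\Phi(u))$, define $q^t$ likewise, and set $\Psi(t)=\mathbb E[q^t|p^t|]$. By (C.1), $\Psi$ has period $2\pi/N$. The expectation in (D.1) is $\frac12(\Psi(0)-\Psi(\pi/N))$.

By the remark after (C.1), $\|p^t\|,\|q^t\|\le1$ for all $t$. Both are trigonometric polynomials of degree at most $k$ in $t$. Their coefficients are polynomials in $u$ of degree at most $4k$ and bounded norm.

*Step 2: Gaussian variables.* Write $u_e=\gamma_e/|\gamma_e|$ with $\gamma_e$ standard Gaussian in $\mathbb R^{2n}$, and put $r_e=|\gamma_e|/\sqrt{2n}$. Each coefficient above is an orthogonal sum of terms $Z_{\vec l}(u)$ that are spherical harmonics of degree $l_e$ in $u_e$, with $\sum_el_e\le4k$.

Let $T_l$ be the Taylor polynomial of degree $b$ of $s^{-l/2}$ at $s=1$. Replace $Z_{\vec l}(u)$ by
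$$Z_{\vec l}(u)\prod_e r_e^{l_e}\,T_{l_e}(r_e^2).$$
This is a polynomial in $\gamma$ of degree at most $4k(2b+1)$. At most $4k$ factors of the product differ from 1, and
$$|r^lT_l(r^2)-1|=O\big(|r^2-1|^{b+1}(1+r)^l\big).$$
So the product is within $O(n^{-(b+1)/2})$ of 1 in $L^2$. The radii are independent of $u$, so the errors for different $\vec l$ are orthogonal. For large $b$, every coefficient is thus within $n^{-D}$ of a Gaussian polynomial of bounded degree.

*Step 3: a smooth density.* Apply Lemma D.1 to these polynomials, adding one coordinate of $\gamma$ to the list to ensure $m\ge1$. Let $\xi'$ be $\xi$ plus independent Gaussian noise of variance $n^{-b'}$. Take the constant $b'$ so large that $\|H_i(\xi')-H_i(\xi)\|\le n^{-D}$ for all $i$.

The Fourier transform of the density $\varrho_0$ of $\xi'$ is at most 1 for $|\zeta|\le\sqrt n$. Elsewhere it is at most a negligible factor times $\exp(-n^{-b'}|\zeta|^2/2)$. Hence the derivatives of $\varrho_0$ of each fixed order $l$ are $O(n^{(l+m)/2})$. By hypercontractivity, $|\xi'|_\infty\le\sqrt n/2$ outside an event of negligible probability.

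Put $\varrho(z)=n^{m/2}\varrho_0(\sqrt n\,z)\chi_0(z)$, where $\chi_0$ is a fixed cutoff that equals 1 on $[-\frac12,\frac12]^m$ and is supported in $[-1,1]^m$. Then $\|\varrho\|_{C^l}=O(n^{l+m})$ for every fixed $l$. By Cauchy–Schwarz, uniformly in $t$,
$$\Psi(t)=\tilde\Psi(t)+O(n^{-D}),\qquad\tilde\Psi(t)=\int B(t,z)\sqrt{H(t,z)^2+n^{-2D}}\;\varrho(z)\,dz .$$
Here $B$ and $H$ are the approximations of $q^t$ and $p^t$. They are polynomials of bounded degree in $(\cos t,\sin t,z)$ with moderate coefficients. The factor multiplying $\varrho$ is therefore at most $n^{c}$ on the cube, for some constant $c$.

*Step 4: smooth and periodic.* The constants $m$ and $c$ are now fixed. Take an integer $j\ge c+2m+3+D$. Lemma D.2 gives an interval $I$, of length bounded below, on which
$$|\tilde\Psi^{(j)}|=O(n^{c+j+2m+3}).$$
Choose $t_0\in(2\pi/N)\mathbb Z$ with $[t_0,t_0+j\pi/N]\subset I$. Periodicity and $N=n^2$ give
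$$2^{j-1}\big|\Psi(0)-\Psi(\pi/N)\big|=\Big|\sum_{i=0}^j(-1)^i\binom ji\Psi\Big(t_0+\frac{i\pi}N\Big)\Big|=O(n^{c+2m+3-j})+O(n^{-D}).$$
The right side is $O(n^{-D_0-1})$. This contradicts the choice of $p$ and $q$, and proves (D.1). □

## E Proofs of the Results in Sections 4.3 and 5

**Proof of Theorem 1.** Our choice of $J$ gives $(1-\epsilon)^{J+1}\le\delta^2/2$. Let $c$ be the constant of Proposition 1 for $\epsilon$, $J$ and the error $\delta^2/2$. Put $\mu=\frac14(2n^{2C})^{-c}$. Fix $a$ so that
$$(n^C+1)^J\mu^{-2}n^{-a}\le n^{-D}$$
for large $n$, and set $k=a^3+a$.

Let $F$ list the coordinates of $\Lambda_\ell(1-\Pi)z_\ell$ for $2\le\ell\le L$, divided by $\mathrm{Inst}(g,\mathcal L_k)$. Put $F=0$ if that number vanishes. Define $\rho_T$ and $P_T^\mu$ as in Appendix B.

*The test.* The learner is equivariant and $P$ is invariant, so the law of the network is invariant under $\mathbf W_1\mapsto\mathbf W_1U$. Hence $\rho_\emptyset$ commutes with $\mathcal G$. Its trace is at most 1, and by Lemma 1 each nonzero eigenvalue has multiplicity at least $n^a$. Thus $\|\rho_\emptyset\|_{\rm op}\le n^{-a}$. This is the multiplicity argument used for quasirandom groups (Gowers, 2008).

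Let $\phi_T=1$ when $\|P_T^\mu F\|^2>\mu$. The projection $P^\mu_T$ has rank at most $1/\mu$. If it is computed from an independent sample, then $\mathbb E\|P_T^\mu F\|^2\le\mu^{-1}n^{-a}$. Markov's inequality and a union bound over $T$ show that the false-alarm probability is at most $n^{-D}$.

*When the test is silent.* Let $\tilde F$ equal $F$ if the test does not fire, and 0 otherwise. Let $\tilde\rho_T$ be its conditional operators. For $|T|\le J$ we have $\mathrm{tr}(P_T^\mu\tilde\rho_T)\le\mu$ and $\tilde\rho_T\preceq\rho_T$. Both diagonal blocks of $\tilde\rho_T$ with respect to $P_T^\mu$ therefore have norm at most $\mu$. By positivity, $\|\tilde\rho_T\|_{\rm op}\le4\mu$.

Let $Q$ project onto the old-data dictionary $(1-\Pi)\mathcal W$. Proposition 1 gives $\mathbb E\|Q\tilde F\|^2\le\delta^2$. So with probability at least $1-\delta$, either the test fires or $\|QF\|^2\le\delta$.

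Assume the latter. Since $F\perp\mathcal L_k$, its projection onto $\mathcal W+\mathcal L_k$ is $QF$, and its projection onto $\mathcal W$ is no longer than this. By (B.5),
$$\mathrm{Inst}(g,\mathcal W)^2\ge(1-\delta)\,\mathrm{Inst}(g,\mathcal L_k)^2 .$$
If $g$ is $C$-bounded, Proposition 2 now gives the third alternative. □

**Proof of Corollary 2.** Let $(\varepsilon_0,\delta_0)$ be the privacy parameters. Resampling the examples in $T$ makes the network independent of $S_T$. By group privacy,
$$\Pr(\phi_T=1)\le e^{J\varepsilon_0}\big(n^{-D}+J\delta_0\big).$$
Increase $D$ beyond $2CJ$ if necessary, and sum over the at most $(n^C+1)^J$ sets $T$. The test then fires with probability $o(1)$. □

**Proof of Corollary 3.** Put $\eta=1/(10LB^{2L})$. Let $\mathcal W$ be spanned by the constants and by the eigenfunctions of the $K'_\ell$ with eigenvalue at least $\eta$. Its dimension is polynomial in $n$, and so is $\Lambda_0\le B^{L+1}$. If $Q$ projects onto $\mathcal W$, then
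$$\mathrm{dist}(z_{\ell+1},\mathcal W)^2\le\|\mathbf W_{\ell+1}\|_F^2\,\|(1-Q)K_\ell(1-Q)\|_{\rm op}\le B^2\big(\|K_\ell-K_\ell'\|_{L^2(P\otimes P)}+\eta\big).$$
Since $\Lambda_{\ell+1}\le B^{L-1}$ for $\ell\ge1$,
$$\mathrm{Inst}(g,\mathcal W)^2\le LB^{2L}\Big(\max_{\ell<L}\|K_\ell-K'_\ell\|_{L^2(P\otimes P)}+\eta\Big).$$
Apply Corollary 2 with a larger $C$ and any $\delta\le1/10$. Outside an event of probability $\delta+o(1)$, the inequality $\mathbb E[Yg]\ge1/2$ implies $\mathrm{Inst}(g,\mathcal W)^2\ge1/5$. This gives the stated bound, and $\delta$ is arbitrary. □

**Proof of Proposition 3.** Put $\zeta_v=\langle x^0_v,x_v\rangle\in\mathbb C$, using the Hermitian inner product. Each edge contributes $\langle u_e^0,u_e\rangle$ at one endpoint and its conjugate at the other. Hence
$$\prod_v\zeta_v=y^0y\prod_e|\langle u^0_e,u_e\rangle|^2,\qquad\text{so}\qquad y=y^0\cos\Big(\sum_v\arg\zeta_v\Big)\ \text{ almost surely}.$$
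Each $|\langle u_e^0,u_e\rangle|^2$ has the $\mathrm{Beta}(1,n-1)$ law, and each $\arg\zeta_v$ is uniform. With probability $1-O(n^{-2})$, every $\zeta_v$ therefore lies in the region
$$n^{-10}\le|\zeta|\le1,\qquad|\arg\zeta|\le\pi-n^{-4}.$$

On this region $\arg$ is $n^{O(1)}$-Lipschitz. Extend it to a bounded periodic function on $[-2,2]^2$ that is still $n^{O(1)}$-Lipschitz. A Fejér sum of degree $n^{O(1)}$ approximates the extension within $n^{-3}$. Interpolating each plane wave linearly gives a one-hidden-layer ReLU network, of polynomial size and weights, that approximates $\arg$ within $2n^{-3}$ on the region.

The first hidden layer consists of one copy of this network for each $\zeta_v$. The second applies to their sum a piecewise linear function that is bounded by 1 and is within $1/n$ of $y^0\cos$ on $[-\pi N-1,\pi N+1]$. The mean squared error is $O(n^{-2})$.

The point $x^0$ enters only through the linear functionals $\langle x_v^0,\cdot\rangle$ in $\mathbf W_1$. Every $U\in\mathcal G$ acts unitarily on each block $x_v$, which gives the last claim. □
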